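\documentclass[runningheads]{llncs}
\usepackage{mathtools,amssymb,algorithm,algpseudocode}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\bd}[3]{\mathcal{B}_{#1}(#2,#3)}
\newcommand{\prox}{\mathcal{P}}
\newcommand{\Grad}{\mathcal{G}}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{A Short Convergence Proof for Adaptive Zeroth-Order Exponentiated Mirror Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Zeroth-Order Exponentiated Mirror Descent}
\institute{}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Shao and Albayrak that
zeroth-order exponentiated mirror descent, with constant or adaptive stepsizes,
finds an $\epsilon$-stationary point of a nonconvex composite objective using
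$\mathcal{O}(\epsilon^{-4}\ln d)$ function values. A single inequality controls
both the exact gradient map and the step actually taken. The adaptive case then
follows by completing a square, and the gradient error by computing one
exponential moment. The argument permits smaller mini-batches, and it corrects a
constant that depends on how the original statement is normalised.
\end{abstract}

\section{Introduction}
This paper concerns the composite problem
\[
\min_{x\in\cK}\ F(x)\coloneqq f(x)+h(x),\qquad f(x)=\E_\xi[f(x;\xi)].
\]
Here $\cK\subseteq\Rd$ is closed and convex, and $h:\cK\to\mathbb{R}$ is a known
convex, lower semicontinuous function. The smooth function $f$ may be nonconvex
and is accessible only through the values $f(x;\xi)$. Shao and Albayrak
\cite[Theorem~1]{SA} have analysed mirror descent with an entropy-like potential
and Rademacher gradient estimates (ZO-ExpMD) for this problem. When $\cK$ lies in
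an $\ell_1$ ball, the method needs $\mathcal{O}(\epsilon^{-4}\ln d)$ function
values to reach an $\epsilon$-stationary point, even if its stepsizes are chosen
without knowledge of the problem.

Their proof rests on a proposition, six lemmas and two imported results: the
Lipschitz continuity of the generalised projection and the strong smoothness of
squared $p$-norms. It passes from the exact gradient map to the stochastic one
and back again. It splits the adaptive run at the time when the stepsize crosses
a threshold. It also introduces a smoothed gradient, whose bias, variance and
mini-batch error are estimated separately.

Our contribution is a proof that needs neither the imported results nor these
three steps. It is based on the following observations.
\begin{enumerate}
\item The noisy step nearly minimises the model built from the \emph{exact}
gradient. This bounds the exact gradient map directly, with the squared length of
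the noisy step to spare.
\item If the spare terms add up to $r^2$, the total cost of adaptivity is at most
an affine function of $r$. The difference is therefore bounded.
\item For a Rademacher vector $u$, all coordinates of $\inner{v}{u}u$ have the
same absolute value, and their expected hyperbolic cosine is an explicit product.
\end{enumerate}
The algorithm and the assumptions are those of \cite{SA}. The statement printed
there is affected by a misprint, an unstated convention on the range of $F$ and a
lost factor of two. We specify these after the main theorem and show by examples
that each needs correcting.

Section~\ref{sec:related} describes the earlier work on which we draw.
Section~\ref{sec:analysis} contains the analysis, with three short proofs placed
in Appendix~\ref{app:proofs}, and Section~\ref{sec:conclusion} concludes. The
examples are in Appendix~\ref{app:examples} and are not used in the proof.

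\section{Related Work}
\label{sec:related}
The analysis in \cite{SA} combines mini-batch composite mirror descent \cite{GLZ}
with stepsizes of AdaGrad type \cite{DHS}. The closest later work is its
extension \cite{SSA}, which corrects the strong convexity constant of the
potential and adjusts the stepsizes, while keeping the structure of the proof. In
\cite{WY}, the authors have studied the Euclidean form of the same stepsize
recursion, which appears for convex problems in \cite{ENV}. They do not assume a
bounded objective, and their stochastic guarantee has logarithmic factors and
concerns a lower moment of the gradient map.

Several devices used below are known. Comparing a stochastic step with an
exact-gradient step is familiar from Euclidean proximal methods \cite{RSPS}. The
minimum of the exact model is, up to scaling, the Bregman forward--backward
envelope, which is shown in \cite{FH} to dominate the gradient map. Our
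telescoping step is a form of the difference-of-squares argument behind adaptive
learning rates \cite{ACG}.

Splitting a two-point estimate into a linear term and a remainder is standard
\cite{DJWW}, and concentration of Rademacher measurements has been used for
sparse gradient estimation in \cite{WDBS}. The mini-batch lemma of \cite{SA} is
Nemirovski's inequality, surveyed in \cite{DGVW}. We avoid that inequality, but
borrow from \cite{DGVW} the use of the convex function $w\mapsto\cosh\sqrt{w}$ to
bound the second moment of a maximum. The Cauchy--Schwarz argument for the strong
convexity of the potential is the one in \cite{SA}.

\section{Algorithms and Analysis}
\label{sec:analysis}
We first prove deterministic bounds for mirror descent with arbitrary gradient
errors. We then bound the error of the Rademacher estimate and combine the two.

\subsection{Adaptive Stochastic Composite Mirror Descent}
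The first two assumptions of \cite{SA} concern the black-box function.
\begin{assumption}
\label{asp:smooth}
There are $G,L>0$ such that $\norm{\nabla f(x;\xi)}_2\leq G$ and
$\norm{\nabla f(x;\xi)-\nabla f(y;\xi)}_2\leq L\norm{x-y}_2$ for all $\xi$ and
all $x,y\in\Rd$.
\end{assumption}
\begin{assumption}
\label{asp:unbiased}
$\E[\nabla f(x;\xi)]=\nabla f(x)$ for all $x\in\Rd$.
\end{assumption}
Integrating the gradient along a segment gives
\begin{equation}
\label{eq:taylor}
|f(y;\xi)-f(x;\xi)-\inner{\nabla f(x;\xi)}{y-x}|
\leq\tfrac L2\norm{y-x}_2^2\leq\tfrac L2\norm{y-x}_1^2,
\end{equation}
and taking expectations gives the same bound for $f$.

Let $\omega$ be a distance generating function, that is, a differentiable
function which is $1$-strongly convex on $\cK$ with respect to $\norm{\cdot}_1$.
Thus, for $x,y\in\cK$,
\[
\bd{\omega}{y}{x}\coloneqq\omega(y)-\omega(x)-\inner{\nabla\omega(x)}{y-x}
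\geq\tfrac12\norm{y-x}_1^2.
\]
The generalised projection and the gradient map are
\begin{equation}
\label{eq:maps}
\begin{split}
\prox(x,g,\eta)&=\arg\min_{y\in\cK}\ \inner{g}{y}+h(y)+\eta\bd{\omega}{y}{x},\\
\Grad(x,g,\eta)&=\eta\,(x-\prox(x,g,\eta)).
\end{split}
\end{equation}
As in \cite{SA}, we call $\eta>0$ the stepsize, and we call a random point $x$
$\epsilon$-stationary if $\E[\norm{\Grad(x,\nabla f(x),\eta)}_1^2]\leq\epsilon^2$.
The next inequality is all that we need to know about a single step. The
parameter $c$ allows stationarity to be measured at a larger stepsize than the
one used by the algorithm.

\begin{proposition}
\label{prop:step}
Under Assumptions~\ref{asp:smooth} and~\ref{asp:unbiased}, let $x\in\cK$,
$g\in\Rd$, $\eta>0$ and $x^+=\prox(x,g,\eta)$. For every $c\geq1$,
\begin{multline}
\label{eq:step}
\tfrac1c\norm{\Grad(x,\nabla f(x),c\eta)}_1^2+\eta(\eta-L)\norm{x^+-x}_1^2\\
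\leq2\eta\,(F(x)-F(x^+))+\norm{g-\nabla f(x)}_\infty^2.
\end{multline}
\end{proposition}

For a constant stepsize $\eta\geq L$, this inequality telescopes at once.
Adaptive stepsizes require the two remaining assumptions.
\begin{assumption}
\label{asp:ball}
There is $D>0$ such that $\norm{x}_1\leq D$ for all $x\in\cK$.
\end{assumption}
\begin{assumption}
\label{asp:range}
There is $B>0$ such that $0\leq F\leq B$ on $\cK$.
\end{assumption}
In \cite{SA}, Assumption~\ref{asp:ball} is stated for all points
$\prox(x,g,\eta)$. The two forms are equivalent, since $\prox(x,g,\eta)\to x$ as
$\eta\to\infty$.

\begin{lemma}
\label{lem:adaptive}
Under Assumptions~\ref{asp:smooth}--\ref{asp:range}, let $x_1\in\cK$, $\eta_1>0$
and
\[
x_{t+1}=\prox(x_t,g_t,\eta_t),\qquad
\eta_{t+1}^2=\eta_t^2\bigl(1+\lambda_t^2\norm{x_{t+1}-x_t}_1^2\bigr),
\]
where $g_t\in\Rd$ and $0<\lambda\leq\lambda_t\leq\kappa$. Put
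$A=\kappa B+L(D+1/\lambda)$. For every $c\geq1$,
\[
\frac1c\sum_{t=1}^T\norm{\Grad(x_t,\nabla f(x_t),c\eta_t)}_1^2
\leq\sum_{t=1}^T\norm{g_t-\nabla f(x_t)}_\infty^2+2\eta_1B+A^2.
\]
\end{lemma}

\paragraph{Sketch of the proof.}
Summing \eqref{eq:step} leaves $r^2=\sum_t\eta_t^2\norm{x_{t+1}-x_t}_1^2$ on the
left. The terms involving $F$ and $L$ telescope to at most $2\eta_1B+2Ar$, and
$2Ar-r^2\leq A^2$. Appendix~\ref{app:proofs} proves the proposition and the lemma
in full.

\subsection{Two Points Gradient Estimation}
Let $u_1,\dots,u_m$ be uniform on $\{-1,1\}^d$ and let $\xi_1,\dots,\xi_m$ be
copies of $\xi$, all mutually independent. For $\nu>0$, the estimate of
$\nabla f(x)$ is
\begin{equation}
\label{eq:estimate}
g=\frac1m\sum_{j=1}^m\frac{f(x+\nu u_j;\xi_j)-f(x;\xi_j)}{\nu}\,u_j.
\end{equation}
Assumption~\ref{asp:smooth} bounds every sample gradient, which lets us treat the
whole mini-batch with a scalar exponential moment.

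\begin{lemma}
\label{lem:error}
Under Assumptions~\ref{asp:smooth} and~\ref{asp:unbiased}, for every $x\in\Rd$,
\[
\E[\norm{g-\nabla f(x)}_\infty^2]^{1/2}
\leq2G\sqrt{\frac{\ln(2d)}{m}}+\frac{\nu dL}{2}.
\]
\end{lemma}
\begin{proof}
Put $v_j=\nabla f(x;\xi_j)$ and $X_j=\inner{v_j}{u_j}u_j$. Since
$\E[u_ju_j^\top]=I$, we have $\E[X_j]=\nabla f(x)$. By \eqref{eq:taylor} and
$\norm{u_j}_2^2=d$, the $j$-th summand in \eqref{eq:estimate} differs from $X_j$
by at most $\nu dL/2$ in each coordinate. By the triangle inequality, it remains
to bound $N=\E[\norm{Z}_\infty^2]^{1/2}$, where $Z=\frac1m\sum_j(X_j-\E[X_j])$.

Any coordinate $Y$ of $X_j$ satisfies $|Y|=|\inner{v_j}{u_j}|$. Averaging over
$u_j$ first and using $\cosh a\leq e^{a^2/2}$, we get, for all real $s$,
\[
\E[\cosh(sY)]=\E\Bigl[\prod_{k=1}^d\cosh(sv_{j,k})\Bigr]\leq e^{s^2G^2/2}.
\]
Jensen's inequality and $ab\leq(\frac{a+b}{2})^2$ now give
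\[
\E[e^{s(Y-\E[Y])}]\leq\E[e^{sY}]\,\E[e^{-sY}]\leq\E[\cosh(sY)]^2\leq e^{s^2G^2}.
\]
By independence over $j$, it follows that $\E[e^{\pm sZ_i}]\leq e^{s^2G^2/m}$ for
every $i$. The function $w\mapsto\cosh(s\sqrt w)$ is convex on $[0,\infty)$,
because its power series has nonnegative coefficients. Hence
\[
\tfrac12e^{sN}\leq\cosh(sN)\leq\E[\cosh(s\norm{Z}_\infty)]
\leq\sum_{i=1}^d\E[\cosh(sZ_i)]\leq d\,e^{s^2G^2/m}.
\]
Thus $N\leq\ln(2d)/s+sG^2/m$ for all $s>0$, and minimising over $s$ yields
$N\leq2G\sqrt{\ln(2d)/m}$.\qed
\end{proof}

\subsection{Mini-Batch Composite Mirror Descent for Non-Euclidean Geometry}
Algorithm~\ref{alg} is the method of \cite{SA}. Its potential is
\[
\phi(x)=\sum_{i=1}^d\psi(x_i),\qquad
\psi(s)=\bigl(|s|+\tfrac1d\bigr)\ln(d|s|+1)-|s|.
\]
We write $\alpha_t$ for the weight of $\mathcal{B}_\phi$, whether it is constant
or adaptive.

\begin{algorithm}
\caption{ZO-ExpMD \cite{SA}}
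\label{alg}
\begin{algorithmic}
\Require $x_1\in\cK$, batch size $m$, $\nu>0$ and a rule for the weights $\alpha_t>0$
\For{$t=1,\dots,T$}
\State Compute $g_t$ by \eqref{eq:estimate} at $x_t$, with fresh samples
\State $x_{t+1}=\arg\min_{x\in\cK}\inner{g_t}{x}+h(x)+\alpha_t\bd{\phi}{x}{x_t}$
\EndFor
\State \Return $x_R$, with $R$ drawn independently and uniformly from $\{1,\dots,T\}$
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:convex}
Under Assumption~\ref{asp:ball}, $\omega=(D+1)\phi$ is a distance generating
function.
\end{lemma}
The proof is in Appendix~\ref{app:proofs}. From now on, $\prox$ and $\Grad$ refer
to this $\omega$, and we put $\eta_t=\alpha_t/(D+1)$. The update of
Algorithm~\ref{alg} is then $x_{t+1}=\prox(x_t,g_t,\eta_t)$.

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{asp:smooth}--\ref{asp:range}, run Algorithm~\ref{alg} with
$m\geq T\ln(2d)$ and $\nu\leq1/(d\sqrt T)$. Put $W=(2G+L/2)^2$. For every
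$c\geq1$, the bound
\begin{equation}
\label{eq:main}
\E[\norm{\Grad(x_R,\nabla f(x_R),c\eta_R)}_1^2]\leq\frac{c\,(W+C)}{T}
\end{equation}
holds in each of the following cases.
\begin{enumerate}
\item[(a)] The weights are $\alpha_t=\eta(D+1)$ for some $\eta\geq L$, and
$C=2\eta B$.
\item[(b)] For some $\kappa>0$, the weights are given by
\[
\lambda_t=\frac{\kappa}{\max\{\norm{x_t}_1,\norm{x_{t+1}}_1\}+1},\qquad
\alpha_t^2=1+\sum_{s=1}^{t-1}\lambda_s^2\alpha_s^2\norm{x_{s+1}-x_s}_1^2,
\]
and $C=C_\kappa\coloneqq\frac{2B}{D+1}
+\bigl(\kappa B+LD+\frac{L(D+1)}{\kappa}\bigr)^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:error}, applied conditionally on $x_t$, gives
$\sum_{t=1}^T\E[\norm{g_t-\nabla f(x_t)}_\infty^2]\leq W$. As $R$ is uniform, it
suffices to show that every run satisfies
\[
\frac1c\sum_{t=1}^T\norm{\Grad(x_t,\nabla f(x_t),c\eta_t)}_1^2
\leq\sum_{t=1}^T\norm{g_t-\nabla f(x_t)}_\infty^2+C.
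\]
In case (a), drop the nonnegative second term of \eqref{eq:step}, sum over $t$
and use $F(x_1)-F(x_{T+1})\leq B$. In case (b), apply Lemma~\ref{lem:adaptive}
with $\eta_1=1/(D+1)$ and $\lambda=\kappa/(D+1)$.\qed
\end{proof}

For fixed $G,L,B,D$, the choices $T=\mathcal{O}(\epsilon^{-2})$ and
$m=\lceil T\ln(2d)\rceil$ give an $\epsilon$-stationary point after
$2mT=\mathcal{O}(\epsilon^{-4}\ln d)$ evaluations.

It remains to read off the constants of \cite[Theorem~1]{SA}. That theorem takes
$\nu=1/(d\sqrt T)$ and $m=2Te(2\ln d-1)$, so its prefactor
$\sqrt{2e(2\ln d-1)/(mT)}$ equals $1/T$. This $m$ is positive only for $d\geq2$.
It then exceeds $T\ln(2d)$, and we round it up to an integer. Three points in the
statement need attention.
\begin{enumerate}
\item The constant $V$ is $10G^2+8\sigma^2+2L^2$, where $\sigma^2$ bounds the
variance of $\nabla f(x;\xi)$. This is the value used in the proof in \cite{SA}
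and in \cite{SSA}. The square root over it in the printed statement is a misprint.
\item The proof of the adaptive bound in \cite{SA} adopts the conventions
$D\geq1$ and $B^2\geq1/8$. We need only $B\geq1/3$.
\item Stationarity is measured at stepsize $2\eta_t$. The gradient map is defined
for a $1$-strongly convex function, such as our $\omega$. The proof in \cite{SA}
uses $\omega/2$ in this role, because its Lemma~5 omits a factor $\frac12$ in
Taylor's formula (compare \cite[Lemma~3.4]{SSA}). We cover both readings. Let
$\widehat\Grad$ be the map \eqref{eq:maps} formed with $\omega/2$, so that
$\widehat\Grad(x,g,2\eta)=2\Grad(x,g,\eta)$.
\end{enumerate}

\begin{corollary}[the theorem of Shao and Albayrak]
\label{cor:source}
Under Assumptions~\ref{asp:smooth}--\ref{asp:range}, run Algorithm~\ref{alg} with
these $m$ and $\nu$. The constant weights $\alpha_t=L(D+1)$ give
\begin{equation}
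\label{eq:const}
\E[\norm{\Grad(x_R,\nabla f(x_R),2L)}_1^2]\leq\frac{6V+4LB}{T}.
\end{equation}
If $B\geq1/3$, the adaptive weights with $\kappa=2$ give
\begin{equation}
\label{eq:ada}
\E\Bigl[\frac1T\sum_{t=1}^T\norm{\Grad(x_t,\nabla f(x_t),2\eta_t)}_1^2\Bigr]
\leq\frac{13V+132B^2+40\sqrt2L^2D(D+1)}{T}.
\end{equation}
With $\widehat\Grad$ in place of $\Grad$, \eqref{eq:ada} holds unchanged, and
\eqref{eq:const} holds with numerator $4V+8LB$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:main} bounds the left-hand sides by $2(W+C)/T$ for $\Grad$ (take
$c=2$) and by $4(W+C)/T$ for $\widehat\Grad$ (take $c=1$). We have
$W\leq8G^2+L^2/2\leq V$. For constant weights, $C=2LB$. For adaptive weights,
$B\leq3B^2$ and $(3D+1)^2\leq9D(D+1)+1$ give
\[
4C_2\leq8B+32B^2+2L^2(3D+1)^2\leq56B^2+18L^2D(D+1)+V,
\]
which implies \eqref{eq:ada} for both maps.\qed
\end{proof}

Appendix~\ref{app:examples} shows that \eqref{eq:const} with numerator $6V+4LB$
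is false for $\widehat\Grad$. Theorem~\ref{thm:main} with $c=1$ also covers the
revised parameters of \cite[Theorem~3.3]{SSA}. For $\alpha_t=2L(D+1)$, it gives
the numerator $V+4LB$ in place of $6V+8LB$. For $\kappa=1$ and $B\geq1/3$, it
gives $2V+8B^2+8L^2D(D+1)$ in place of $13V+33B^2+192L^2D(D+1)$.

\section{Conclusion}
\label{sec:conclusion}
The convergence of ZO-ExpMD follows from one inequality for a mirror step, the
completion of a square and one exponential moment. The optimisation part of the
argument holds for every sequence of gradient estimates. Any other bound on
$\sum_t\norm{g_t-\nabla f(x_t)}_\infty^2$, in expectation or with high
probability, therefore gives a corresponding guarantee for the same stepsizes.

\appendix
\section{Missing Proofs}
\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:step}}
\begin{proof}
Put $\zeta=g-\nabla f(x)$ and $y=\prox(x,\nabla f(x),c\eta)$, and define the exact
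model
\[
Q_\eta(z)=\inner{\nabla f(x)}{z-x}+h(z)-h(x)+\eta\bd{\omega}{z}{x}.
\]
On $\cK$, the point $x^+$ minimises the $\eta$-strongly convex function
$Q_\eta+\inner{\zeta}{\cdot}$, and $y$ minimises the $c\eta$-strongly convex
function $Q_{c\eta}$. A $\mu$-strongly convex function exceeds its minimum by at
least $\mu/2$ times the squared distance to its minimiser. Therefore
\begin{align*}
F(x^+)-F(x)+\tfrac{\eta-L}{2}\norm{x^+-x}_1^2
&\leq Q_\eta(x^+)\\
&\leq Q_\eta(y)+\inner{\zeta}{y-x^+}-\tfrac\eta2\norm{y-x^+}_1^2\\
&\leq Q_{c\eta}(y)+\tfrac1{2\eta}\norm{\zeta}_\infty^2\\
&\leq-\tfrac{c\eta}{2}\norm{y-x}_1^2+\tfrac1{2\eta}\norm{\zeta}_\infty^2.
\end{align*}
The first line uses \eqref{eq:taylor} and
$\bd{\omega}{x^+}{x}\geq\frac12\norm{x^+-x}_1^2$. The second uses the minimality
of $x^+$. The third uses $Q_\eta\leq Q_{c\eta}$ and the inequalities of H\"older
and Young. The last uses the minimality of $y$ and $Q_{c\eta}(x)=0$. Multiplying
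by $2\eta$ gives \eqref{eq:step}.\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:adaptive}}
\begin{proof}
Put $\delta_t=\norm{x_{t+1}-x_t}_1\leq2D$ and
$r_t=(\sum_{s\leq t}\eta_s^2\delta_s^2)^{1/2}$, with $r_0=0$. Since
$\eta_t^2=\eta_1^2+\sum_{s<t}\lambda_s^2\eta_s^2\delta_s^2$, the stepsizes are
nondecreasing and
\[
\lambda r_{t-1}\leq\eta_t\leq\eta_1+\kappa r_{t-1}.
\]
Summation by parts, with $\eta_0=0$ and $0\leq F\leq B$, gives
\[
\sum_{t=1}^T\eta_t(F(x_t)-F(x_{t+1}))\leq\sum_{t=1}^T(\eta_t-\eta_{t-1})F(x_t)
\leq B\eta_T\leq B(\eta_1+\kappa r_T).
\]
Moreover, $r_t+r_{t-1}\leq2r_{t-1}+\eta_t\delta_t\leq2\eta_t(D+1/\lambda)$, so
\[
\sum_{t=1}^T\eta_t\delta_t^2
=\sum_{t=1}^T\frac{r_t+r_{t-1}}{\eta_t}\,(r_t-r_{t-1})\leq2(D+1/\lambda)\,r_T.
\]
Summing \eqref{eq:step} over $t$ and inserting these two bounds, we obtain
\[
\frac1c\sum_{t=1}^T\norm{\Grad(x_t,\nabla f(x_t),c\eta_t)}_1^2
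\leq\sum_{t=1}^T\norm{g_t-\nabla f(x_t)}_\infty^2+2\eta_1B+2Ar_T-r_T^2.
\]
The claim follows from $2Ar_T-r_T^2\leq A^2$.\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:convex}}
\begin{proof}
The function $\psi$ is obtained by integrating the continuous function
$1/(|s|+1/d)$ twice from $0$. Hence $\phi$ is twice continuously differentiable.
For $z\in\cK$ and $w\in\Rd$, the Cauchy--Schwarz inequality gives
\[
\norm{w}_1^2\leq\Bigl(\sum_{i=1}^d\bigl(|z_i|+\tfrac1d\bigr)\Bigr)
\sum_{i=1}^d\frac{w_i^2}{|z_i|+1/d}\leq(D+1)\inner{w}{\nabla^2\phi(z)w}.
\]
Integrating along segments in $\cK$ shows that $(D+1)\phi$ is $1$-strongly convex
there.\qed
\end{proof}

\section{Necessity of the Corrections}
\label{app:examples}
In these examples $d=3$, the set $\cK$ is an interval on the first coordinate
axis, and all functions depend only on the first coordinate $s$. The parameters
$m$ and $\nu$ are those of Corollary~\ref{cor:source}.

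\paragraph{The square root over $V$.}
With constant weights, multiplying $f(\cdot;\xi)$, $h$ and the constants
$G,L,B,\sigma$ by $a>0$ leaves the iterates unchanged. The left-hand side of
\eqref{eq:const} and $LB$ scale as $a^2$, whereas $\sqrt V$ scales as $a$. Letting
$a\to\infty$, the version with $\sqrt V$ would imply the bound $4LB/T$ at every
noise level.

Now take $\cK=[0,1]$, $h(s)=s$, $L=B=D=1$ and $f(s;\xi)=M\xi s$, where $\xi$ is a
uniform sign. For $M$ large in terms of $T$, we have $x_{t+1}=1$ whenever the
signs in the batch have a negative sum, which has probability at least $1/4$. At
$s=1$ both gradient maps are nonzero and independent of $M$ and $T$. So the bound
$4/T$ fails for large $T$.

\paragraph{The lower bound on $B$.}
Take $T=D=1$, $f=0$, $\cK=[0,b]$, $h(s)=bs$ and $x_1=b$, where $0<b\leq1$. Then
$B=b^2$ and $\sigma=0$ are admissible, and $G$ and $L$ may be arbitrarily small.
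Since $\psi''\leq3$, both gradient maps at $x_1$, with stepsize $2\eta_1=1$, have
norm at least $b/6$. Without a condition on $B$, \eqref{eq:ada} would give
$b^2/36\leq132b^4$, which fails for small $b$.

\paragraph{The term $4LB$ for $\widehat\Grad$.}
Take $T=100$, $\nu=1/30$, $D=10^4$, $\cK=[D-T,D]$ and $x_1=D-T$. Define a
deterministic $f$ and a function $h$ by
\[
f'(s)=\operatorname{dist}(s,\mathbb{Z})-\tfrac\nu2,\qquad
h'(s)=-(D+1)(\psi'(s)-\psi'(s-1)),
\]
with additive constants such that $F(D)=0$. We may take $L=1$, $G=1/2$ and
$\sigma=0$, so $V=9/2$. On $\cK$, the derivative $h'$ is increasing and lies in
$[-1.02,-1]$. Thus $h$ is convex, $F$ is decreasing and
$F(x_1)\leq100\,(1.02-\frac14+\frac1{60})<79$, so $B=79$ is admissible.

At an integer $n$ we have $f(n\pm\nu)=f(n)$, so the gradient estimate is zero.
With $\alpha_t=D+1$, the objective of the update from $n$ has derivative
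$(D+1)(\psi'(s-1)-\psi'(n))$, which vanishes at $s=n+1$. Hence $x_{t+1}=x_t+1$ for
all $t\leq T$. The exact derivative $f'(x_t)=-\nu/2$ is negative, so the
exact-gradient step is at least as long. It follows that
$\norm{\widehat\Grad(x_t,\nabla f(x_t),2L)}_1^2\geq4$ for all $t\leq T$, whereas
$(6V+4LB)/T=3.43$.
\end{document}
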